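# Nonlinear Policy Optimization without Stabilizability: Polynomial for Generic Systems, Exponential in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory optimization with learned local linear models is known to be sample efficient when the linearization along every feasible trajectory is stabilizable and controllable. This hypothesis fails for the planar quadrotor, and it fails on open sets of systems. We show that for a generic system it can be dropped. For an open dense set of control-affine systems with at least two inputs, an $\epsilon$-Jacobian stationary point, together with feedback that stabilizes it, can be learned from $\mathrm{poly}(T,1/\epsilon)$ noisy measurements. Here $T$ is the horizon, and the degree of the polynomial is universal. No initial policy and no bound on the iterates is assumed. The main tool is a barrier on the controllability Gramian, whose analysis is also polynomial in dimension under an explicit second-order condition. Some restriction on the system is necessary: we construct a four-dimensional system in every neighborhood of which $e^{\Omega(T)}$ rollouts are required.

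## 1 Introduction

Many learning-based controllers fit a linear model along the current trajectory, improve the trajectory with an $\mathtt{iLQR}$-type step, and repeat. Pfrommer et al. (2023) proved that such a scheme finds an approximate *Jacobian stationary point* ($\mathtt{JSP}$) from polynomially many samples. A $\mathtt{JSP}$ is an input that is nearly optimal for the dynamics linearized about its own trajectory. Their analysis avoids exponential dependence on the horizon through stabilizing feedback. To ensure that this feedback exists, they assume that *every* feasible trajectory has a uniformly stabilizable and controllable linearization.

Underactuated systems often violate this assumption. They have *singular* trajectories, along which some direction cannot be influenced to first order. A car at rest and a quadrotor in free fall are examples. Singular trajectories can be unstable, they can survive every small perturbation of the system (Section 5), and a descent method has no reason to avoid them. We therefore ask: *is policy optimization tractable for a typical nonlinear system, about whose linearizations nothing is promised?*

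**Contributions.** We answer this question for control-affine systems with two or more inputs.

**1.** We introduce *second-order controllability*, which permits unstabilizable linearizations. Under this condition and bounded iterates, our algorithm learns an $\epsilon$-$\mathtt{JSP}$ and stabilizing gains with sample complexity polynomial in the horizon, the dimension and $1/\epsilon$. It tolerates inverse-polynomial adversarial process noise (Theorem 1).

**2.** For an open dense set of systems, we obtain a $\mathrm{poly}(T,1/\epsilon)$ guarantee with no further hypothesis on the dynamics, the initialization or the iterates (Theorem 2). This is our main result.

**3.** The exceptional set is not empty. Near one fixed smooth system with four states and two inputs, finding a $\mathtt{JSP}$ of constant accuracy takes $e^{\Omega(T)}$ rollouts, even without noise (Theorem 3).

**Proof Techniques.** We add to the cost a small multiple of the trace of the inverse controllability Gramian on each unit time interval. This keeps every iterate stabilizable. The danger is that descent stalls against the barrier, at a point far from stationary for the true cost. We show that this cannot happen at a *second-order* stationary point (Lemma 4.1). Near a singular trajectory, the indefinite second variation of the dynamics supplies negative curvature, which bounds both the Lagrange multipliers and the force exerted by the barrier. A transversality argument shows that the required indefiniteness is generic.

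### 1.1 Related Work

The closest work is Pfrommer et al. (2023), from which we take the problem and the $\mathtt{JSP}$ criterion. They allow non-affine $\mathcal C^2$ dynamics, but assume uniform stabilizability and controllability, a stable initial policy, and bounded iterates. $\mathtt{iLQR}$ (Li and Todorov, 2004) was analyzed with known dynamics by Roulet et al. (2019). Local models fitted from samples are used by Levine and Abbeel (2014) and, within multiple shooting (Bock and Plitt, 1984), by Gupta and Moore (2026). We know of no earlier polynomial sample bound for nonparametric systems that have unstabilizable feasible trajectories.

The geometric ingredients are classical. The second variation along a singular trajectory has infinite index unless the condition of Goh (1966) holds, and a large index makes the endpoint map open (Agrachev and Sarychev, 1996). Related arguments give Lipschitz value functions (Agrachev and Lee, 2009), and our multiplier bound is an algorithmic relative of that fact. Chitour, Jean and Trélat (2008) proved that generic control-affine systems with at least two inputs have no nonconstant Goh trajectories. We also need constant trajectories and square-integrable inputs, so we include a proof.

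Singular inputs are the known obstacle to continuation methods in motion planning (Sussmann, 1993). Passing to a nearby trajectory with a controllable linearization is the idea behind the return method of Coron (1992) and the generic loops of Sontag (1995). Rewarding control authority is related to empowerment (Klyubin et al., 2005). The new step here is the quantitative proof that such a reward preserves stationarity uniformly in the horizon. Our lower bound hides a narrow valley, in the manner of Vavasis (1993) and Bubeck and Mikulincer (2020).

## 2 Setting

A *system* is a tuple $X=(X_0,\dots,X_m)$ of smooth vector fields on $\mathbb R^d$ with at most linear growth. It is unknown to the learner. Given an integer horizon $T$, an initial state $\xi$ and an input $u\in L^2([0,T];\mathbb R^m)$, the dynamics and cost are

$$\dot x=f(x,u):=X_0(x)+\sum_{i=1}^m u_iX_i(x),\quad x(0)=\xi,\qquad \mathcal J_T(u)=V(x(T))+\int_0^TQ(x,u,t)\,dt.$$

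**Assumption 2.1 (Costs).** The costs $V,Q\ge0$ are known, continuous, and $\mathcal C^3$ in $(x,u)$. Both $V$ and $Q-\frac\alpha2(\|x\|^2+\|u\|^2)$ are convex in $(x,u)$, for some $\alpha\in(0,1]$. One constant $M_{\rm cost}$ bounds their values and gradients at the origin, their second and third derivatives everywhere, and the Lipschitz constant of $\nabla_{x,u} Q$ in $t$.

**Discretization and Feedback Policies.** We call $[k-1,k]$ the $k$-th *window*. For $\tau$ a power of $1/2$, let $H_\tau\subset L^2([0,1];\mathbb R^m)$ be the zero-order-hold inputs with step $\tau$, equipped with the $L^2$ norm. Let $G(x,v)$ be the state reached from $x$ after one window with input $v$, and let $\ell_k(x,v)$ be the running cost of doing so in window $k$. Write $B(x,v)$ for the restriction of $D_vG(x,v)$ to $H_\tau$. Then $BB^\top$ is the controllability Gramian of the window for held inputs.

A *policy* $\pi=(\bar x_k,\bar v_k,K_k)_k$ applies the input $\bar v_k+K_k(x(k-1)-\bar x_k)\in H_\tau$ during window $k$. The gains $K_k:\mathbb R^d\to H_\tau$ are linear.

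A *plan* is a sequence $z=(x_1,v_1,\dots,x_T,v_T,x_{T+1})$ with $x_1=\xi$ and $v_k\in H_\tau$. It need not obey the dynamics. Its *defects*, *cost* and *radius* are

$$e_k(z)=G(x_k,v_k)-x_{k+1},\qquad \mathcal C(z)=\sum_{k=1}^T\ell_k(x_k,v_k)+V(x_{T+1}),\qquad \max_{k\le T}\|(x_k,v_k)\|.$$

We abbreviate $B_k=B(x_k,v_k)$.

**Optimization Criteria.** Let $x$ be the trajectory of $u$. For $\delta u\in L^2$, let $\delta x$ solve the dynamics linearized about $(x,u)$ with $\delta x(0)=0$. Let $\mathcal J^{\rm jac}_T(u+\delta u;u)$ be the cost functional evaluated on $(x+\delta x,u+\delta u)$.

**Definition 2.1** (Pfrommer et al., 2023). The input $u$ is an *$\epsilon$-$\mathtt{JSP}$* if $\mathcal J_T(u)\le\mathcal J_T^{\rm jac}(u+\delta u;u)+\epsilon$ for all $\delta u$.

**Oracle Model.** The learner submits a policy for some initial number of windows, together with a finite set of times. The oracle rolls the policy out from $\xi$ and returns the states at those times, with independent $\mathcal N(0,\sigma_{\rm orac}^2I)$ noise. In each rollout an adversary may add a disturbance $w(t)$ to $\dot x$, with $\|w\|_\infty\le\omega$. It may also corrupt each state passed to a gain by an error of norm at most $\omega$. *Sample complexity* is the total number of state measurements.

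An open-loop oracle without process noise simulates this one, with $w=0$, at polynomial overhead. One estimates $x(k-1)$ by replaying the inputs chosen so far, and passes the estimate to the gain. Our upper bounds therefore also hold for the oracle of Pfrommer et al.

**Notation.** Derivatives carry operator norms. We write $\sigma_{\min}(B)=\lambda_{\min}(BB^\top)^{1/2}$, and $B^\dagger$ for the pseudoinverse. The norm $\|\cdot\|_{\mathcal C^4}$ is the supremum over $\mathbb R^d$ of derivatives of order at most four. A *$\gamma$-second-order point* of $\Psi$ satisfies $\|\nabla\Psi\|\le\gamma$ and $\nabla^2\Psi\succeq-\gamma I$.

## 3 Algorithm

The algorithm descends the following function of plans:

$$\Phi(z)=\mathcal C(z)+\frac\rho2\sum_{k=1}^T\|e_k(z)\|^2+\theta\sum_{k=1}^T\operatorname{tr}\,(B_kB_k^\top)^{-1}.\tag{3.1}$$

Here $\theta$ is small and $\rho$ is very large. On a sublevel set of $\Phi$, every window is controllable and the defects are small compared with the control authority. Such a plan can be tracked on the true system using learned linear models, so $\Phi$ can be evaluated from rollouts.

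> **Algorithm 1** (Trajectory optimization with a Gramian barrier)
>
> **Input:** a plan $z^0$ with small defects.
>
> 1. For $k=1,\dots,T$, apply **Repair** to window $k$ (Lemma B.4). This adjusts $v_k$ so that the window is controllable and its defect is negligible.
> 2. Run **Descend** on $\Phi$ until it reaches a $\gamma$-second-order point $z$ (Lemma B.1). Each evaluation of $\Phi$ calls **Realize**.
> 3. Return the policy **Realize**$(z)$ (Lemma B.3). This routine visits the windows in order. In each it estimates the Jacobians, steers to the next planned state, and synthesizes a gain.

## 4 Algorithm Analysis

Fix a radius $R\ge1$. Let $M\ge\max\{1,M_{\rm cost}\}$ bound the derivatives of the one-window maps on the ball $\|(x,v)\|\le R+3$, as listed in Appendix A.1. This constant is always finite, and it depends on neither $T$ nor $\tau$. Set $N=(d+1)(d+2)/2$.

**Assumption 4.1 (Second-order controllability).** There are $\nu,\tau_0\in(0,1]$ with the following property. For all $\tau\le\tau_0$, all $(x,v)\in\mathbb R^d\times H_\tau$ of norm at most $R+3$, and all unit vectors $p\in\mathbb R^d$, at least one of the following holds:

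- (i) $\|B(x,v)^\top p\|\ge\nu$;
- (ii) $\langle p,D_v^2G(x,v)[h,h]\rangle\le-\nu\|h\|^2$ for all $h$ in some $N$-dimensional subspace of $H_\tau$.

Uniform controllability of the linearizations on this ball is the special case in which (i) always holds.

**Condition 4.1.** The iterates in step 2 of Algorithm 1 have radius at most $R+1$.

This is the analogue of the feasibility condition of Pfrommer et al. Theorem 2 removes it. Define

$$s_0=\frac{\nu^3}{64\,dM^2},\qquad\theta(s)=\frac{4M^2s^4}{\nu^3}.$$

We call a quantity *polynomial* if it is bounded by a universal polynomial in $d,m,R,M,\nu^{-1},\tau_0^{-1},\alpha^{-1},\sigma_{\rm orac},T,\epsilon^{-1}$ and $a^{-1}$, where $a$ appears in the next statement.

**Theorem 1.** *Suppose Assumptions 2.1 and 4.1 hold, and let $\epsilon,\delta\in(0,1)$. Let $z^0$ be a plan of radius at most $R$ whose defects have norm at most $a^2$, where $0<a\le s_0$. There is a polynomial $q$ such that the following holds with probability $1-\delta$ whenever $\omega\le1/q$. Unless Condition 4.1 fails, Algorithm 1 uses at most $q\log(2/\delta)$ measurements and returns a policy $\pi$ with these properties.*

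*(a) The input $u$ generated by any rollout of $\pi$ with $w=0$ is an $\epsilon$-$\mathtt{JSP}$.*

*(b) Along that rollout, the Gramian of every window is at least $I/q$. The gains have norm at most $q$, and every disturbed rollout stays within $\epsilon$ of that trajectory on $[0,T]$.*

*(c) $\mathcal J_T(u)\le\mathcal C(z^0)+2MTa/\sqrt{s_0}+\epsilon$.*

The initial plan may be unstable and singular. With $a=s_0$, the accuracy required of it does not depend on $T$ or $\epsilon$.

**Theorem 2 (Generic systems).** *Let $m\ge2$ and $d\ge1$. There is a set $\mathcal G$ of systems, open and dense in the Whitney $\mathcal C^\infty$ topology, with the following property. Fix $X\in\mathcal G$, an initial state, a noise level $\sigma_{\rm orac}$, and costs satisfying Assumption 2.1. Then there are constants $r_X,C>0$ and a single algorithm that works for every unknown system $X'$ with $\|X'-X\|_{\mathcal C^4}\le r_X$.*

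*Specifically, for any $T$ and $\epsilon,\delta\in(0,1)$, put $q=C(T/\epsilon)^c$, where $c$ is a universal constant. If $\omega\le1/q$, then with probability $1-\delta$ the algorithm uses at most $q\log(2/\delta)$ measurements and returns a policy satisfying (a) and (b) of Theorem 1.*

This algorithm receives no model and no initial plan. It is given only finitely many numerical bounds, such as $M$ and $\nu$.

**Theorem 3 (Worst case).** *Let $d=4$, $m=2$, $V=0$ and $Q=\|x\|^2+\|u\|^2$. There are a system $X$, an initial state, and constants $c_0,\epsilon_0>0$ such that the following holds for all large $T$. Suppose an algorithm returns an $\epsilon_0$-$\mathtt{JSP}$ with probability at least $1/2$ on every $X'$ with $\|X'-X\|_{\mathcal C^4}\le e^{-T/2}$. Then it needs at least $e^{c_0T}$ rollouts, even if $\sigma_{\rm orac}=\omega=0$.*

### 4.1 Analysis Overview

The central estimate concerns a single window.

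**Lemma 4.1 (Barrier lemma).** *Suppose Assumption 4.1 holds. Fix $x,y\in\mathbb R^d$, $\rho>0$, $\eta\ge0$ and $s\in(0,s_0]$. Put $W=B(x,v)B(x,v)^\top+\eta^2I$ and*

$$\psi(v)=c(v)+\frac\rho2\|G(x,v)-y\|^2+\theta(s)\operatorname{tr}W^{-1}.$$

*Let $v$ be a $1$-second-order point of $\psi$ at which $\|(x,v)\|\le R+3$, $W\succ0$, and $\|\nabla c\|,\|\nabla^2c\|\le M$. Then*

$$W\succeq s^2I,\qquad\rho\|G(x,v)-y\|\le\frac{3M}\nu,\qquad\big\|\nabla_{(x,v)}\,\theta(s)\operatorname{tr}W^{-1}\big\|\le\frac{Ms}{s_0}.$$

The vectors $\rho e_k$ act as Lagrange multipliers, and the lemma bounds them independently of $T$. By contrast, the adjoint recursion alone would let them grow like $e^{\Omega(T)}$. The lemma also shows that keeping controllability at level $s$ perturbs the gradient by only $O(s)$. Taking $s$ inverse polynomial therefore gives stationarity and stabilizability together.

Appendix A proves the lemma and Theorem 1, using subroutines analyzed in Appendix B. Appendix C shows that Assumption 4.1 is generic, and enforces Condition 4.1 by cutting expensive excursions out of the plan. Appendix D proves Theorem 3.

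## 5 Examples

**Stabilizability can fail robustly.** Consider

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_3+x_1\sin x_2+x_1u_2.$$

Near the origin, $\partial_xf$ has a simple eigenvalue near $1$. Let $p$ be its left eigenvector, normalized by $p_3=1$. The five equations $f=0$ and $p^\top\partial_uf=0$ hold at $(x,u)=0$. Their linear parts are $u_1,\ u_2,\ x_3,\ x_2+u_2,\ 2x_1$, which are independent.

By the implicit function theorem, every nearby system has an equilibrium with an unstable, uncontrollable mode. The Riccati cost along it grows exponentially in $T$. Nevertheless, $X_1,X_2,[X_1,X_2]$ span $\mathbb R^3$ everywhere, so the conclusion of Theorem 2 holds for this system (Appendix C.3).

**The planar quadrotor.** Up to constants, this benchmark from Pfrommer et al. is $\ddot P=u_1n(\phi)-(0,g)$ and $\ddot\phi=u_2$, where $n(\phi)=(-\sin\phi,\cos\phi)$. Its linearization in level free fall is uncontrollable. We check that it satisfies Assumption 4.1 for every $R$.

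For $p\ne0$, integrating the dynamics gives

$$\langle p,G\rangle=\text{const}+\int_0^1\big(u_1\langle b,n(\phi)\rangle+b_0u_2\big)\,dt,$$

where $b(t)\in\mathbb R^2$ and $b_0(t)\in\mathbb R$ are affine in $t$ and not both zero. Suppose the input is a critical point. Variation in $u_1$ gives $\langle b,n\rangle\equiv0$. Variation in $u_2$ gives $b_0(t)+\int_t^1(t'-t)u_1\langle b,n'\rangle\,dt'\equiv0$. Differentiating twice, $u_1\langle b,n'\rangle=0$ almost everywhere, and then $b_0=0$.

Hence $|\langle b,n'\rangle|=\|b\|$ vanishes at most once, and $u_1=0$. The second variation is $2\int\delta u_1\langle b,n'\rangle\,\delta\phi\,dt$. It is negative definite on the infinite-dimensional subspace $\delta u_1=-\langle b,n'\rangle\delta\phi$. Lemma C.1 now gives Assumption 4.1.

**Discussion.** Polynomial dependence on dimension is established only in terms of $M$ and $1/\nu$, in Theorem 1. The constant $C$ of Theorem 2 comes from compactness and includes an exhaustive search whose size is independent of $T$ and $\epsilon$. We have not optimized the exponent $c$. The results use affine dependence on unconstrained inputs, and the generic single-input case remains open.

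## A Formal Analysis

### A.1 Problem Parameters

We take $M$ large enough that the following hold for all $\tau$ and all $(x,v)\in\mathbb R^d\times H_\tau$ of norm at most $R+3$.

- **(R1)** The derivatives of $G$ of orders $0,\dots,4$ and of $\ell_k$ of orders $0,1,2$ have norm at most $M$. Also $\|D^3\ell_k\|\le M/\sqrt\tau$.
- **(R2)** The trajectory over a window, in the supremum norm, is $M$-Lipschitz in $(x,v)$ and in a disturbance with $\|w\|_\infty\le1$. Also $\|\dot x\|_{L^2}\le M$.
- **(R3)** For $\lambda\in\mathbb R^d$, the $L^2$ gradient of $\ell_k+\langle\lambda,G\rangle$ in $v$ lies within $M(1+\|\lambda\|)\sqrt\tau$ of $H_\tau$.
- **(R4)** Solutions of the linearized dynamics satisfy $\|\delta x(1)\|^2\le M^2\int_0^1(\|\delta x\|^2+\|\delta v\|^2)\,dt$.

Such an $M$ exists, uniformly over $\|X'-X\|_{\mathcal C^4}\le1$. Properties (R1) and (R2) follow from Grönwall's inequality applied to the variational equations. The factor $\tau^{-1/2}$ comes from $\|\delta v\|_\infty\le\tau^{-1/2}\|\delta v\|$.

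For (R3), the gradient at time $t$ is $\partial_uQ+(\partial_uf)^\top p(t)$, where $p$ is the costate. The input is constant on each holding interval, while $x$ and $p$ are $\frac12$-Hölder. For (R4), apply variation of constants from time $t$ to time $1$ and average over $t$.

### A.2 Proof of Lemma 4.1

Write $\theta=\theta(s)$, $B=B(x,v)$, and

$$\varsigma^2=\lambda_{\min}(W),\qquad\lambda=\rho\,(G(x,v)-y),\qquad\beta=2dM\theta/\varsigma^3.$$

Primes denote derivatives along a unit direction $h$, so $\|B'\|,\|B''\|\le M$. Since $BB^\top\preceq W$, we have $\|W^{-2}B\|\le\varsigma^{-3}$. Therefore, for any unit direction in $(x,v)$,

$$|\theta(\operatorname{tr}W^{-1})'|=2\theta\,|\operatorname{tr}(W^{-2}BB'^\top)|\le\beta.\tag{A.1}$$

Consider the subspace

$$S=\{h\in H_\tau:\ Bh=0,\ \ W'=B'B^\top+BB'^\top=0\}.$$

Its codimension is at most $d+d(d+1)/2=N-1$. So $S$ contains a unit vector of any subspace provided by alternative (ii). For a unit $h\in S$,

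$$\theta(\operatorname{tr}W^{-1})''=-\theta\operatorname{tr}(W^{-2}W'')=-2\theta\|W^{-1}B'\|_F^2-2\theta\operatorname{tr}(W^{-2}BB''^\top).$$

The last term is at most $\beta$ in absolute value. Since $Bh=0$, the second derivative of the penalty term is $\langle\lambda,D_v^2G[h,h]\rangle$. Thus $\psi''\ge-1$ and $1+M\le2M$ give

$$2\theta\|W^{-1}B'\|_F^2-\langle\lambda,D_v^2G[h,h]\rangle\le2M+\beta\qquad\text{for all unit }h\in S.\tag{A.2}$$

**The multiplier.** If $\lambda\neq0$, apply Assumption 4.1 to $p=\lambda/\|\lambda\|$. In case (i), $\|\nabla\psi\|\le1$ and (A.1) give $\nu\|\lambda\|\le\|B^\top\lambda\|\le2M+\beta$. In case (ii), use (A.2) with $h$ in the negative subspace. In both cases,

$$\nu\|\lambda\|\le2M+\beta.\tag{A.3}$$

**The Gramian.** Suppose $\varsigma<s$, and let $p$ be a unit eigenvector of $W$ with eigenvalue $\varsigma^2$. Then $\|B^\top p\|\le\varsigma<\nu$, so (ii) holds. Choose a unit $h\in S$ with $\langle p,B'h\rangle=\langle p,D_v^2G[h,h]\rangle\le-\nu$. Then $\|W^{-1}B'\|_F\ge\nu/\varsigma^2$. By (A.2) and (A.3),

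$$\frac{2\theta\nu^2}{\varsigma^4}\le2M+\beta+M\|\lambda\|\le\frac{2M}\nu(2M+\beta).$$

Equivalently, $\theta\nu^3/\varsigma^4\le2M^2+M\beta$. Since $\varsigma<s_0$,

$$M\beta=\frac{2dM^2\varsigma}{\nu^3}\cdot\frac{\theta\nu^3}{\varsigma^4}\le\frac12\cdot\frac{\theta\nu^3}{\varsigma^4}.$$

Hence $\theta\nu^3/\varsigma^4\le4M^2$. By the definition of $\theta$ this says $s\le\varsigma$, a contradiction.

So $\varsigma\ge s$, and $\beta\le8dM^3s/\nu^3\le Ms/s_0\le M$. The two remaining claims follow from (A.3) and (A.1). ∎

### A.3 Concluding the Proof of Theorem 1

**Parameters.** Put $\epsilon_1=\sqrt{\alpha\epsilon}/M$ and $\gamma=\epsilon_1/4$. Choose inverse-polynomial $\tau\le\tau_0$ and $s\le a$ such that

$$\frac{4M^2\sqrt{T\tau}}\nu\le\frac{\epsilon_1}4,\qquad\frac{M\sqrt T\,s}{s_0}\le\frac{\epsilon_1}4.$$

Then set

$$\theta=\theta(s),\qquad\Phi_0=MT+V(x^0_{T+1})+1,\qquad\kappa=\tfrac14\sqrt{\theta/\Phi_0}\le a/4,\qquad\rho=2\Phi_0/\zeta_0^2.$$

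The inverse-polynomial number $\zeta_0\le\kappa^2/(48M^2)$ is fixed below. Note that $\kappa$ does not depend on it.

**Step 1.** By Lemma B.4, each input moves by at most $2a/\sqrt{s_0}\le1/4$, and afterwards $\sigma_{\min}(B_k)\ge a/2$. The barrier term of $\Phi$ is then at most $4dT\theta/a^2\le Ts^2/(4s_0)\le\epsilon/4$. We make the defects small enough that the penalty term is also at most $\epsilon/4$. The repaired plan thus satisfies

$$\Phi\le\min\{\Phi_0,\ \mathcal C(z^0)+2MTa/\sqrt{s_0}+\epsilon/2\}.\tag{A.4}$$

**Step 2.** All terms of $\Phi$ are nonnegative. So a plan of radius at most $R+1$ with $\Phi\le\Phi_0$ has $\sigma_{\min}(B_k)\ge4\kappa$ and $\|e_k\|\le\zeta_0$. By (R1), every plan within distance $\kappa^2/(96M^2)$ of it is $\kappa$-regular, in the sense of Appendix B.

On these balls, the second and third derivatives of $\Phi$ are polynomial, and Lemma B.3 evaluates $\Phi$ to any inverse-polynomial accuracy. Under Condition 4.1, Lemma B.1 therefore returns a $\gamma$-second-order point $z$ that still satisfies (A.4).

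Apply Lemma 4.1 to each block $v_k$, with $\eta=0$ and $c=\ell_k(x_k,\cdot)$. It gives $\sigma_{\min}(B_k)\ge s$ and $\|\lambda_k\|\le3M/\nu$, where $\lambda_k=\rho e_k(z)$. It also bounds the gradient of the whole barrier term by $M\sqrt Ts/s_0\le\epsilon_1/4$. Freeze the multipliers and define

$$\mathcal L(\cdot)=\mathcal C(\cdot)+\sum_k\langle\lambda_k,e_k(\cdot)\rangle.$$

At $z$, the gradients of $\mathcal L$ and $\Phi$ differ only by the barrier term, so $\|\nabla\mathcal L(z)\|\le\epsilon_1/2$. Moreover $\|\nabla^2\mathcal L\|\le4M^2/\nu$, *whatever the value of $\rho$*.

**Step 3.** Let $\pi$ be given by Lemma B.3 with accuracy $\zeta_0$. Let $z'$ collect the window states and inputs of one of its rollouts. Then $\|z'-z\|\le9M\sqrt{T+1}\,\zeta_0/\kappa$. Fix $\zeta_0$ small enough that

$$\|\nabla\mathcal L(z')\|\le3\epsilon_1/4,\qquad\mathcal C(z')\le\mathcal C(z)+\epsilon/2,\qquad\sigma_{\min}(B_k(z'))\ge s/2,$$

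and that, by (R2), any two rollouts stay within $\epsilon$ of each other. When $w=0$, the plan $z'$ has zero defects and $\mathcal C(z')=\mathcal J_T(u)$. This proves (b) and (c).

**Stationarity.** Take $w=0$. By (R3) and the choice of $\tau$, the gradient of $\mathcal L$ at $z'$ has norm at most $\epsilon_1$ even when the inputs range over all of $L^2$.

Fix $\delta u$, with linearized response $\delta x$, and put $D^2=\|\delta x\|_{L^2}^2+\|\delta u\|_{L^2}^2$. The induced perturbation $\delta z$ of the plan has $\|\delta z\|\le\sqrt2MD$ by (R4). It leaves every $e_k$ unchanged to first order, so $\langle\nabla\mathcal C,\delta z\rangle=\langle\nabla\mathcal L,\delta z\rangle$. By Assumption 2.1,

$$\mathcal J_T^{\rm jac}(u+\delta u;u)-\mathcal J_T(u)\ge-\sqrt2M\epsilon_1D+\frac\alpha2D^2\ge-\frac{M^2\epsilon_1^2}\alpha=-\epsilon.$$

This proves (a).

The subroutines are nested to a fixed depth. Hence the algorithm forms polynomially many empirical averages, each to inverse-polynomial accuracy. Gaussian tail bounds and a union bound give the stated probability and sample complexity. ∎

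## B Optimization and Estimation Proofs

**Lemma B.1 (Descend).** *Let $\Psi\ge0$ and $z^0\in\mathcal D\subset\mathbb R^n$. Suppose that on the $r$-ball about each $z\in\mathcal D$ with $\Psi(z)\le\Psi(z^0)$, the second and third derivatives of $\Psi$ are bounded by $\Lambda$. There is a procedure that takes $\Psi$-decreasing steps of length at most $r$, and either leaves $\mathcal D$ or stops at a $\gamma$-second-order point. It evaluates $\Psi$ only on these balls. The number of evaluations and their inverse accuracy are $\mathrm{poly}(n,\Lambda,1/r,1/\gamma,\Psi(z^0))$.*

*Proof.* Estimate the gradient and Hessian to within $\gamma/8$ by finite differences, and put $b=\min\{r,\gamma/(4\Lambda)\}$.

If the estimated gradient has norm at least $\gamma/2$, step a distance $b$ against it. This lowers $\Psi$ by at least $3\gamma b/8-\Lambda b^2/2\ge\gamma b/4$.

Otherwise, suppose the estimated Hessian has a unit eigenvector $h$ with eigenvalue at most $-\gamma/2$. The mean of the two values $\Psi(z\pm bh)$ is at most $\Psi(z)-3\gamma b^2/16+\Lambda b^3/6\le\Psi(z)-\gamma b^2/8$. Evaluating both to accuracy $\gamma b^2/32$ and keeping the better one gains at least $\gamma b^2/16$.

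If neither case applies, $z$ is a $\gamma$-second-order point. Since $\Psi\ge0$, the number of steps is bounded as claimed. ∎

**Lemma B.2 (Steering).** *Suppose $\sigma_{\min}(Dg(v))\ge\kappa$, $e:=\|g(v)-y\|\le\kappa^2/(12M)$, and $\|D^2g\|\le M$ within distance $\kappa/(4M)$ of $v$. Suppose we know $\hat B$ with $\|\hat B-Dg(v)\|\le\kappa/8$, and can evaluate $g$ with error $\vartheta$. Then $O(\log(2+e/\vartheta))$ evaluations produce $\bar v$ with*

$$\|g(\bar v)-y\|\le22\vartheta,\qquad\|\bar v-v\|\le3e/\kappa,\qquad\sigma_{\min}(Dg(\bar v))\ge3\kappa/4.$$

*Proof.* While the measured residual $\hat r$ has norm above $21\vartheta$, subtract $\hat B^\dagger\hat r$ from the input. Within distance $\kappa/(4M)$ of $v$ we have $\|(\hat B-Dg)\hat B^\dagger\|\le3/7$. So a true residual of norm $r>20\vartheta$ is reduced to at most $\frac37(r+\vartheta)+\vartheta\le r/2$. The step lengths sum to at most $\frac8{7\kappa}\cdot\frac{21}{20}\cdot2e\le3e/\kappa\le\kappa/(4M)$. By induction the iterates stay in the ball, which also gives the last claim. ∎

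For $\kappa\le1$, call window $k$ of a plan *$\kappa$-regular* if

$$\|(x_k,v_k)\|\le R+2,\qquad\sigma_{\min}(B_k)\ge2\kappa,\qquad\|e_k\|\le\kappa^2/(24M).$$

A plan is $\kappa$-regular if all its windows are.

**Lemma B.3 (Realize).** *Suppose windows $1,\dots,j$ are $\kappa$-regular, and let $\zeta\le\kappa^2/(24M^2)$, with $1/\kappa$ and $1/\zeta$ polynomial. If $\omega$ is at most a suitable inverse polynomial, polynomially many empirical averages produce a policy with $\|K_k\|\le4M/\kappa$. Every rollout of it satisfies, for $k\le j$,*

$$\|x(k)-x_{k+1}\|\le\zeta,\qquad\|u|_{[k-1,k]}-v_k\|\le4(\|e_k\|+M\zeta)/\kappa.$$

*Consequently, for $k\le j+1$ and $\|(x_k,v)\|\le R+2$, the quantities $G$, $B$ and $\ell_k$ can be evaluated at $(x_k,v)$ to any inverse-polynomial accuracy.*

*Proof.* We may treat $\omega$ as equal to its inverse-polynomial upper bound. Put $\omega'=10M^2\omega/\kappa$. Call a quantity *negligible* if it is at most a polynomial times a fixed positive power of $\omega$.

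We maintain the following invariant. The policy built for the windows before $k$ has an uncorrupted endpoint $\tilde x_k$ with $\|\tilde x_k-x_k\|\le\zeta/2$, and all its rollouts end within $\omega'$ of $\tilde x_k$. This is trivial for $k=1$.

*Steering.* Append an open-loop input $v$ to this policy and average repeated rollouts. Whatever the adversary does, this estimates $G(\tilde x_k,v)$ to within $3M\omega'$, and yields an estimate $\bar x_k$ of $\tilde x_k$ to within $2\omega'$. Finite differences with step $h=\sqrt{\omega'}$ estimate $B(\tilde x_k,v)$ with negligible error.

Apply Lemma B.2 to $g=G(\tilde x_k,\cdot)$ and $y=x_{k+1}$, starting from $v_k$. It gives $\bar v_k$ with negligible residual and $\|\bar v_k-v_k\|\le3(\|e_k\|+M\zeta)/\kappa$. Let $A$ and $B$ be the state and input Jacobians of $G$ at $(\tilde x_k,\bar v_k)$. Then $\sigma_{\min}(B)\ge3\kappa/4$. Let $\hat B_k$ be the finite-difference estimate of $B$.

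*Gains.* Set $K_1=0$. For $k\ge2$, we estimate $A$ by using the previous window to move the state. For a coordinate vector $e$, run the policy through window $k-2$, and then apply the open-loop inputs $\bar v_{k-1}+h\hat B_{k-1}^\dagger e$ and $\bar v_k$. By Taylor's theorem and $\omega'=h^2$, window $k$ starts at $\tilde x_k+h(e+\text{negligible})$. A difference quotient of its endpoint therefore estimates $Ae$ with negligible error.

Set $K_k=-\hat B_k^\dagger\hat A$. Then $\|K_k\|\le4M/\kappa$, and $A+BK_k$ is negligible.

*The invariant.* For $k\ge2$, the map $x\mapsto G(x,\bar v_k+K_k(x-\bar x_k))$ is $\frac12$-Lipschitz on the $\omega'$-ball about $\tilde x_k$. For $k=1$, all rollouts start at the same point. Corruptions during window $k$ move the endpoint by at most $M(1+\|K_k\|)\omega\le\omega'/2$. So every rollout ends within $\omega'$ of $\tilde x_{k+1}$.

The feedback correction to the input is negligible, and hence so is $\tilde x_{k+1}-x_{k+1}$. All these bounds are uniform in $k$, because each window steers from its actual starting point $\tilde x_k$. This closes the induction and proves the displayed bounds.

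For the last claim, take $\zeta$ small and append $v$ to the policy for the windows before $k$. By (R2), averaged measurements on a fine time grid determine the trajectory from $(x_k,v)$ uniformly to the required accuracy. This gives $G$ and $\ell_k$, and finite differences give $B$. ∎

**Lemma B.4 (Repair).** *Suppose the windows before $k$ are $\kappa$-regular, with $1/\kappa$ polynomial. Suppose $\|(x_k,v_k)\|\le R$ and $\|e_k\|\le a^2$, where $a\le s_0$. At polynomial cost, one can move $v_k$ by at most $2a/\sqrt{s_0}$ so that $\sigma_{\min}(B_k)\ge a/2$ and $\|e_k\|$ is below any prescribed inverse polynomial. In particular, window $k$ becomes $(a/4)$-regular.*

*Proof.* By Lemma B.3 we can evaluate

$$\psi(v)=\tfrac12\|v-v_k\|^2+\frac{48M^2}{\nu a^2}\|G(x_k,v)-x_{k+1}\|^2+\theta(a)\operatorname{tr}\Big(BB^\top+\frac{a^2}4I\Big)^{-1}.$$

Its initial value is at most $48M^2a^2/\nu+16dM^2a^2/\nu^3\le a^2/s_0$. So Lemma B.1 finds a $1$-second-order point within $a\sqrt{2/s_0}<1/4$ of $v_k$.

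Apply Lemma 4.1 with $s=a$, $\eta=a/2$ and $\rho=96M^2/(\nu a^2)$. At this point $\sigma_{\min}(B)\ge3a/4$, and the defect is at most $a^2/(32M)$. Lemma B.2, with $3a/4$ in place of $\kappa$, reduces the defect to the prescribed level. It moves the input by at most a further $a/8$ and leaves $\sigma_{\min}(B)\ge9a/16$. ∎

## C Generic Systems

### C.1 The Second Variation

Along a trajectory $x(\cdot)$ on $[0,1]$ with input $v\in L^2$, put $A(t)=\partial_xf(x(t),v(t))$. Let $p(\cdot)$ solve $\dot p=-A^\top p$. For $0\le i,j\le m$, define

$$h_i=\langle p,X_i(x)\rangle,\qquad h_{ij}=\langle p,[X_i,X_j](x)\rangle,\qquad[X_i,X_j]=DX_jX_i-DX_iX_j.$$

The gradient of $\langle p(1),G\rangle$ in $v$ is $(h_1,\dots,h_m)$. Its Hessian in a direction $w\in L^2$ is

$$\mathcal Q[w]=\int_0^1\Big\langle p,\ \partial_x^2f(x,v)[y,y]+2\sum_{i\ge1}w_iDX_i(x)y\Big\rangle dt,\qquad\dot y=Ay+\sum_{i\ge1}w_iX_i(x),\quad y(0)=0.$$

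A pair $(x,p)$ with $p\ne0$ is *singular* if $h_1,\dots,h_m$ vanish identically. It is a *Goh pair* if, in addition, $h_{ij}\equiv0$ for $1\le i,j\le m$. Since $\dot h_i=h_{0i}+\sum_{j\ge1}v_jh_{ji}$, a Goh pair also has $h_{0i}\equiv0$.

**Lemma C.1.** *Suppose that for every singular pair of $X$, the form $\mathcal Q$ is negative definite on some $N$-dimensional subspace. Then, for each $R$, Assumption 4.1 holds with common constants on a $\mathcal C^4$-neighborhood of $X$.*

*Proof.* Otherwise there are systems $X^n\to X$, steps $\tau_n\to0$, and bounded $(x_n,v_n,p_n)$ with $\|p_n\|=1$, violating both alternatives for $\nu=1/n$. Along a subsequence, $x_n$ and $p_n$ converge and $v_n$ converges weakly. The equations are affine in the input, so the trajectories and costates converge uniformly, by Arzelà–Ascoli and uniqueness.

The orthogonal projections $\Pi_n$ onto $H_{\tau_n}$ tend strongly to the identity. Failure of (i) therefore makes the limiting pair singular. Let $E$ be an $N$-dimensional subspace on which its form $\mathcal Q$ is negative definite.

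For $w\in E$, the responses $y_n$ to $\Pi_nw$ converge uniformly. Since $\partial_x^2f$ is affine in $v$, we get $\mathcal Q_n[\Pi_nw]\to\mathcal Q[w]$. As $E$ is finite dimensional, (ii) holds on $\Pi_nE$ with a fixed constant for all large $n$. This is a contradiction. ∎

**Lemma C.2** (Goh; Agrachev and Sarychev). *If a singular pair is not a Goh pair, then $\mathcal Q$ is negative definite on subspaces of every finite dimension.*

*Proof.* After possibly exchanging $i$ and $j$, we have $h_{ij}<0$ on some open interval. For smooth $\varphi$ compactly supported there, take $w_i=\varphi\cos nt$ and $w_j=\varphi\sin nt$, with the other components zero. The primitives $W_l=\int_0^tw_l$ satisfy

$$nW_i=\varphi\sin nt+O(1/n),\qquad nW_j=-\varphi\cos nt+O(1/n).$$

The difference $y-X_iW_i-X_jW_j$ solves a linear equation forced by fixed $L^2$ functions multiplied by $W_i$ and $W_j$. By the Riemann–Lebesgue lemma it is uniformly $o(1/n)$. Substituting into $\mathcal Q$ gives $n\mathcal Q[w]\to\int\varphi^2h_{ij}\,dt$. Now let $\varphi$ range over a finite-dimensional space and take $n$ large. ∎

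### C.2 Generic Systems Have No Goh Pairs

**Proposition C.3.** *Let $m\ge2$. For a Whitney open and dense set $\mathcal G$ of systems, the fields $X_1,\dots,X_m$ are bracket generating everywhere and there is no Goh pair.*

*Proof.* We use Thom's transversality theorem (Golubitsky and Guillemin, 1973) in the following form. If a semialgebraic set of jets at a point has codimension greater than $d$, then the tuples whose jets avoid its closure at every $x\in\mathbb R^d$ form an open dense set. We exclude four such sets.

**Set $Z_1$.** It consists of the jets with $X_1=X_2=0$, and those for which $X_1\ne0$ but the vectors $\mathrm{ad}^j_{X_1}X_2$, $0\le j<2d$, fail to span $\mathbb R^d$. We include the same condition with the indices exchanged.

The first part has codimension $2d$. When $X_1\neq0$, the $2d$ vectors depend submersively on the jet of $X_2$, so the second part has codimension $d+1$. Avoiding $Z_1$ gives bracket generation.

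**Set $Z_2$.** Here $X_0,\dots,X_m$ have rank $k\le m-1$, and some $p\ne0$ annihilates all $X_i$ and all $[X_i,X_j]$, for $0\le i,j\le m$.

The rank condition has codimension $(d-k)(m+1-k)$. The direction of $p$ has $d-k-1$ parameters. After a constant linear recombination of the fields, $k$ of them are independent at the point and the others vanish there. Brackets between the two groups impose $k(m+1-k)$ independent conditions on first derivatives. The codimension is therefore at least $d(m+1-k)-(d-1)\ge d+1$.

**Set $Z_3$.** Here $X_1\ne0$, and for some $u$ we have $f(x,u)=0$ while the pair $\big(\partial_xf,\ (X_1,\dots,X_m,[X_1,X_2])\big)$ is uncontrollable.

By the Hautus test, uncontrollable pairs with $m+1$ inputs have codimension at least $m+1$. Indeed, a real left eigenpair has $d$ parameters and imposes $d+m+1$ conditions, and both counts double for a nonreal one. For fixed $u$, the value of $f$ and this pair depend submersively on the jet. Subtracting $m$ parameters for $u$ leaves codimension at least $d+1$.

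**Set $Z_4$.** Let $r=2d$. Given a polynomial input $u(t)$ and a unit covector $p_0$, solve for $(x,p)$ from $(x_0,p_0)$. The Taylor coefficients of $h_1,\dots,h_m,h_{12}$ of orders $0,\dots,r-1$ are polynomials in the $r$-jet of $X$ at $x_0$, in $p_0$, and in $u(0),\dots,u^{(r-2)}(0)$.

A jet lies in $Z_4$ if, after some relabeling of the inputs, these $(m+1)r$ coefficients vanish for some $(p_0,u)$ with $X_1(x_0)$ and $\dot x(0)$ linearly independent.

We claim the coefficients depend submersively on the jet. Choose functions $a,b$ near $x_0$ with $a(x(t))=t$, $b(x(t))=0$ and $Db(x_0)X_1(x_0)=1$. Choose a vector $e$ with $\langle p_0,e\rangle=1$. For a vector field $Y$, consider the perturbation

$$\delta X_i=Y,\qquad\delta X_0=-u_i(a)\,Y.$$

It changes $f(x,u(t))$ by $(u_i(t)-u_i(a(x)))Y(x)$. This vanishes along the trajectory, so $\delta x=0$.

- For $Y=a^je$, we have $\delta p=O(t^{j+1})$. Hence $\delta h_l=\mathbf 1_{l=i}\,t^j+O(t^{j+1})$ for $1\le l\le m$.
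- For $i=2$ and $Y=a^jb\,e$, the change in $f$ vanishes to second order along the trajectory. Hence $\delta p=0$ and $\delta h_l=0$ for $1\le l\le m$, while $\delta h_{12}=t^j+O(t^{j+1})$.

This triangular system proves the claim. Projecting out $(p_0,u)$, the codimension of $Z_4$ is at least $(m+1)r-m(r-1)-(d-1)>d$.

Now let $X$ avoid $Z_1,\dots,Z_4$, and suppose $\Gamma=(x,p)$ is a Goh pair with input $v\in L^2$.

**Constant trajectories.** If $x$ is constant, then $X_0$ lies in the span of $X_1,\dots,X_m$ there, so $p$ annihilates it too. Since $Z_2$ is avoided, $X_1,\dots,X_m$ are independent, and so $v$ is constant. Then $p(t)=e^{-tA^\top}p(0)$ annihilates $X_1,\dots,X_m,[X_1,X_2]$ for all $t\in[0,1]$. The jet lies in $Z_3$, a contradiction.

**Nonconstant trajectories.** We first replace $v$ by a smooth input. The set $E_0=\{t:\dot x(t)\ne0\}$ has positive measure. Among embedded submanifolds $S\subset\mathbb R^{2d}$ for which $E=\{t\in E_0:\Gamma(t)\in S\}$ has positive measure, choose one of least dimension. It has the following property.

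> $(*)$ If a smooth function $\psi$ on an open subset of $S$ vanishes at $\Gamma(t)$ for all $t\in E'\subset E$, then it vanishes to infinite order at $\Gamma(t)$ for almost every $t\in E'$.

Indeed, $\{\psi=0,\ d\psi\ne0\}$ is a submanifold of smaller dimension, so it is visited at a null set of times in $E_0$. Thus the first partial derivatives of $\psi$ vanish at $\Gamma(t)$ for almost every $t\in E'$. Apply the same argument to them, and iterate.

Shrink $S$ so that it is a coordinate plane in some chart. For almost every $t\in E$, the velocity $\dot\Gamma(t)$ is tangent to $S$. This is a linear system $F_0(\Gamma)+F(\Gamma)v=0$ whose coefficients are smooth on $S$. Pass to a subset $E'$ of positive measure on which $F(\Gamma(t))$ has constant rank and a fixed minor of that size is nonzero.

Solving the corresponding equations for the corresponding inputs gives a smooth map $U(z,c)$, affine in the remaining inputs $c$. For every $c$, the residual $F_0+FU(\cdot,c)$ vanishes on $\Gamma(E')$. By $(*)$, there is $t_0\in E'$ such that this residual, for all $c$, and the functions $h_1,\dots,h_m$ and $h_{ij}$ vanish on $S$ to infinite order at $\Gamma(t_0)$. Fix $c$ with $U(\Gamma(t_0),c)=v(t_0)$.

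Follow, within $S$, the tangential part of the state–costate field with feedback $U(\cdot,c)$, starting at $\Gamma(t_0)$. This produces a smooth input $u(t)$, and a curve that solves the state–costate equations up to an error $O(t^\infty)$. Along the exact solution with input $u$, the functions $h_1,\dots,h_m$ and $h_{ij}$ therefore vanish to infinite order at time $0$. Its initial velocity is $\dot x(t_0)\ne0$.

If some $X_i$ with $i\ge1$ is independent of $\dot x(t_0)$, the jet lies in $Z_4$. Otherwise $X_0,\dots,X_m$ all lie on the line spanned by $\dot x(t_0)$. One of $X_1,X_2$ is nonzero, so $p$ annihilates this line, and the jet lies in $Z_2$. Both cases are excluded. ∎

### C.3 Proof of Theorem 2

We use only that $X$ is bracket generating and has no Goh pair. By Lemmas C.1 and C.2, Assumption 4.1 holds near $X$ for each $R$. It remains to find an initial plan and to keep the iterates bounded.

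**Connections.** We claim that for each $r$ there is $D(r)$, which we take nondecreasing, such that any two states of norm at most $r$ are joined under $X$, in one window, by an input of norm at most $D(r)$.

We use a standard form of the Chow–Rashevskii theorem (Rifford, 2014, Chapter 1). For the bracket generating driftless system $\dot x=\sum_{i\ge1}u_iX_i$, any two points are joined by an input at which the endpoint map is a submersion. Such an input is obtained by following a regular input, its reversal, and then any connecting input.

Given $x$ and $y$, take such an input from $G(x,0)$ to $y$. Compress it into the last $h$ units of the window, scaling it by $1/h$, and apply zero input before. As $h\to0$, the resulting endpoint map converges locally in $\mathcal C^1$ to the driftless one. For small $h$, the implicit function theorem joins all pairs near $(x,y)$ by inputs of bounded norm. Compactness proves the claim.

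**Choice of $R$.** The bounds in this paragraph are uniform in $k$ and over $\|X'-X\|_{\mathcal C^4}\le1$. Let $\bar\ell(r)$ bound $\ell_k$ on the ball of radius $r$.

We also have $\ell_k(x,v)\to\infty$ as $\|(x,v)\|\to\infty$. To see this, note that by strong convexity a bound on $\ell_k$ bounds $\|v\|$ and the state at some time in the window. Linear growth and Grönwall's inequality then bound $x$.

Choose the following constants in order.

- $b_0=\bar\ell(\|\xi\|+D(\|\xi\|)+1)$.
- $r_0$ such that $\|(x,v)\|>r_0$ implies $\ell_k\ge b_0$.
- $r_1\ge\max\{r_0,\|\xi\|\}$ such that $\|(x,v)\|\le r_0$ implies $\|G(x,v)\|+1\le r_1$.
- $b_1=\bar\ell(r_1+D(r_1)+1)$.
- $R\ge r_1+D(r_1)+1$ such that $\|(x,v)\|>R$ implies $\ell_k\ge2b_1+V(\xi)+2$.

This $R$ determines $M,\nu,\tau_0$ and $s_0$ on a neighborhood of $X$. None of them depends on $T$ or $\epsilon$. We use the parameters of Appendix A.3 with $a=s_0$.

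**Search.** For each $r\in\{\|\xi\|,r_1\}$, take a finite net of the ball of radius $D(r)$ in $H_{\tau_0}$. If $\tau_0$ and the mesh are small enough, compactness shows that the net joins any two states of norm at most $r$ with defect at most $s_0^2/4$ under $X$. After shrinking $r_X$, the defect is at most $s_0^2/2$ under $X'$.

Whenever the earlier windows are regular, Lemma B.3 lets us try every input in the net and select one with defect at most $s_0^2$. We then apply Lemma B.4. The resulting window has norm at most $R$. It costs at most $b_0$ if it joins $\xi$ to $\xi$, where we use the smaller net, and at most $b_1$ otherwise. As in Step 1 of Appendix A.3, up to $T$ such windows contribute less than $1$ in total to the penalty and barrier terms.

We initialize by setting every planned state to $\xi$ and filling in the windows from left to right in this way.

**Removing excursions.** Run Descend, and suppose it stops because some window has norm above $R+1$. The plan still has radius at most $R+2$ and $\Phi\le\Phi_0$, so it is $\kappa$-regular.

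Let $i,\dots,j$ be the maximal run of windows of norm above $r_0$ that contains the offending window. By maximality, $\|x_i\|\le r_1$, and $\|x_{j+1}\|\le r_1$ unless $j=T$. Reset $x_{i+1},\dots,x_j$ to $\xi$, and also reset $x_{T+1}$ to $\xi$ if $j=T$. Refill windows $i,\dots,j$ by search and repair.

The old run cost at least $2b_1+V(\xi)+2+(j-i)b_0$. The new run, including any new terminal cost, costs at most $2b_1+V(\xi)+(j-i)b_0$. Its penalty and barrier terms total less than $1$, and no other term of $\Phi$ changes. Hence $\Phi$ falls by at least $1$.

Treat all offending runs from left to right, and resume Descend. Since $\Phi\ge0$, there are at most $\Phi_0=O(T)$ such operations in total. So after polynomially many measurements, Descend stops at a $\gamma$-second-order point of radius at most $R+1$. The rest of Appendix A.3 gives (a) and (b). ∎

## D Proof of Theorem 3

The construction uses an unstable mode to amplify a tiny perturbation of the dynamics into a narrow valley in the cost.

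**The system.** The state is $(b,y,z)\in\mathbb R\times\mathbb R^2\times\mathbb R$, started at $(1,0,0)$, with

$$\dot b=-b,\qquad\dot y=\chi_1(b)u,\qquad\dot z=z+\mu\,\chi_2(b)H(\varrho y).$$

Here $\chi_1,\chi_2$ are fixed, nonzero, nonnegative smooth bumps, such that $\chi_1(e^{-t})$ and $\chi_2(e^{-t})$ are supported in $t\in(0,1)$ and $t\in(1,2)$ respectively. The system $X$ is the one with $H\equiv0$.

The state $y$ is constant after time $1$. Choose $\mu=\Theta(e^{-T})$ so that $\int_0^Tz^2\,dt=H(\varrho y(1))^2$. The quadratic form $E(u)=\int_0^T(\|u\|^2+\|y\|^2)\,dt$, subject to a given $y(1)$, is minimized by an input $u^\circ$ that is linear in $y(1)$. By rotational symmetry the minimum is $\varrho^2\|y(1)\|^2$, which defines $\varrho=\Theta(\sqrt T)$.

With $p=\varrho y(1)$, the cost becomes

$$\mathcal J_T(u)=\text{const}+E(u-u^\circ)+F(p),\qquad F(p)=\|p\|^2+H(p)^2.$$

Changing $p$ by $\Delta$ while keeping $u-u^\circ$ fixed changes $\mathcal J_T^{\rm jac}$ by at most $\langle\nabla F,\Delta\rangle+(1+\|\nabla H\|^2)\|\Delta\|^2$. Every $\epsilon$-$\mathtt{JSP}$ therefore satisfies

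$$\|\nabla F(p)\|^2\le4\epsilon\,(1+\|\nabla H(p)\|^2).\tag{D.1}$$

The trajectory on $[0,1]$ does not depend on $H$. So a rollout reveals only the value $H(p)$, at one point $p$ chosen by the learner.

**The valley.** Let $n=\lfloor e^{T/20}\rfloor$, and fix the following smooth functions.

- $\varphi$ is even and supported in $[-1,1]$, with $\varphi(0)=1$ and $\varphi'<0$ on $(0,1)$.
- $h\ge1$ is nondecreasing, with $h'=0$ outside $[-2,3]$ and $h'=10$ on $[-1,2]$.
- $w=n^{-2}+(1-n^{-2})w_0$, where $w_0$ decreases from $1$ on $(-\infty,\frac12]$ to $0$ on $[1,\infty)$.
- $\Sigma$ increases from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$, with $\Sigma'\le2$.

Draw $s_1,\dots,s_n$ independently and uniformly from $[-1,1]$, and define

$$P(t)=\frac1{4n}\sum_{j=1}^ns_j\,\Sigma\big(n(t-1)-j+1\big),\qquad q=\frac{p_2-P(p_1)}{w(p_1)},\qquad H=\sqrt{1+\sup h-h(p_1)\varphi(q)}.$$

Then $|P|\le\frac14$, $|P'|\le\frac12$ and $H\ge1$. The derivatives of $H$ up to order four are $O(n^8)$. Hence $\|X'-X\|_{\mathcal C^4}=O(e^{-T}T^2n^8)\le e^{-T/2}$ for large $T$. Let $\mathcal T=\{p_1>2,\ |q|<1\}$ be the far end of the valley.

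**Claim D.1.** *For large $n$, $\|\nabla F\|$ is bounded below outside $\mathcal T$ by a positive constant independent of $n$ and of the $s_j$.*

*Proof.* Suppose $\nabla F\to0$ along a sequence of instances and points outside $\mathcal T$. We pass to subsequences freely. Direct computation gives

$$\partial_2F=2p_2-\frac{h\varphi'(q)}w,\qquad\partial_1F+(P'+qw')\,\partial_2F=2p_1+2p_2(P'+qw')-h'\varphi(q).\tag{D.2}$$

If $|q|\ge1$, then $\nabla F=2p$. So $p\to0$, which forces $q\to0$, a contradiction. We may therefore assume $|q|<1$ and $p_1\le2$, so that both expressions in (D.2) tend to zero.

Suppose $p_1\le1$. Then $P=P'=0$, and both terms of $\partial_2F$ have the sign of $p_2$. So $p_2\to0$ and $\varphi'(q)\to0$, and hence $2p_1-h'\varphi(q)\to0$. Either $q\to0$ or $|q|\to1$. In the first case $2p_1-h'\varphi(q)\le-1$ eventually, a contradiction. In the second case $p_1\to0$, so $w=1$ and $q=p_2\to0$, again a contradiction.

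Suppose $1<p_1\le2$. Then $w=n^{-2}$, $w'=0$ and $|2p_2P'|\le1$. The second identity gives $10\varphi(q)\in[1-o(1),5+o(1)]$. So $|\varphi'(q)|\ge c_1$ for an absolute constant $c_1>0$. Then $|\partial_2F|\ge c_1n^2-2\ge1$, a contradiction. ∎

Outside $\mathcal T$ we also have $\|\nabla H\|\le\|\nabla F\|+O(1)$. Indeed, $\nabla H$ is bounded where $|q|\ge1$ or $p_1\le\frac12$. Elsewhere $\|p\|\le3$ and $2H\nabla H=\nabla F-2p$. Together with (D.1) and Claim D.1, this shows that for a small absolute $\epsilon_0$, every $\epsilon_0$-$\mathtt{JSP}$ has $p\in\mathcal T$.

**Counting queries.** Count the algorithm's output as a final query, and suppose there are at most $n/10$ queries. Consider a modified oracle. It answers the $i$-th query truthfully if $p_1\le1+i/n$, and otherwise returns the value that $H$ takes outside the valley.

Its first $i-1$ answers depend only on $s_1,\dots,s_{i-1}$ and the algorithm's randomness, so the $i$-th query does not depend on $s_i$. If that query has $p_1>1+i/n$, then $P(p_1)$ equals $s_i/(4n)$ plus a term that does not depend on $s_i$. The query therefore lands in the valley, where $|p_2-P(p_1)|<n^{-2}$, with probability at most $4/n$.

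By a union bound, with probability at least $0.6$ no such query lands in the valley. On this event the modified and true oracles agree throughout the run, and no query lies in $\mathcal T$. So for some choice of the $s_j$, the algorithm succeeds with probability at most $0.4$. This proves the theorem for any $c_0<1/20$. ∎
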